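# Interdiction Games and Heredity: Second-Level Inapproximability and a Sharp Bicriteria Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hereditary interdiction game, a leader deletes at most $b$ nodes of an $n$-node graph, and a follower then selects a largest induced subgraph with a fixed hereditary property. We prove that, for every nontrivial hereditary property, it is $\Sigma_2^p$-hard to approximate the value of this game within $n^c$, where $c>0$ depends on the property. This is a second-level counterpart of the theorems of Lewis and Yannakakis and of Lund and Yannakakis. We also determine what is achievable when the value may exceed the optimum by a constant factor $\alpha$ and the budget may be exceeded by a constant factor $\beta$. If $1/\alpha+1/\beta\le1$, it is known that polynomially many calls to a weighted follower oracle suffice: one rounds the linear relaxation given by interdiction cuts. We prove that if $1/\alpha+1/\beta>1$, the problem is $\Sigma_2^p$-hard under randomized reductions, again for every nontrivial hereditary property. Thus, for such properties in NP, no polynomial-time algorithm with a mixed integer programming oracle has a better constant bicriteria guarantee than this rounding, unless the polynomial hierarchy collapses.

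**Keywords:** interdiction games • hereditary properties • interdiction cuts • hardness of approximation • polynomial hierarchy

## 1. Introduction and Problem Definition

An interdiction game has two moves. A leader spends a budget to make some items unavailable, and a follower optimizes over the items that remain. Fischetti et al. (2019) studied the games in which the follower can always drop an item from a feasible solution. They proved that these games have a single-level formulation by *interdiction cuts* without big-$M$ coefficients, and they built a branch-and-cut algorithm on it. Among the classes covered by their method, they identified node interdiction for hereditary graph properties.

Algorithms of this kind treat a mixed integer linear program (MILP) as a subroutine. It is therefore natural to ask what polynomially many MILP calls can guarantee. In particular, can stronger cuts, branching, or a different reformulation guarantee more than the linear relaxation with interdiction cuts already does?

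NP-hardness does not answer this question, because a MILP solver is an NP oracle. Exact $\Sigma_2^p$-hardness does not answer it either. Knapsack interdiction is $\Sigma_2^p$-complete (Caprara et al. 2014), yet it has a polynomial-time approximation scheme (Chen et al. 2022).

We study the question for all hereditary graph properties at once. Throughout, $\Pi$ is a fixed isomorphism-invariant property of finite simple graphs.

**Assumption 1** (Nontrivial Heredity). *Property $\Pi$ is preserved under taking induced subgraphs. It holds for arbitrarily large graphs, and it fails for some graph.*

Let $G=(N,E)$ have $n$ nodes. A set $S\subseteq N$ is a *$\Pi$-set* if $G[S]$ has property $\Pi$. For a set $K\subseteq N$ of surviving nodes and a budget $b<n$, define

$$\Phi(K)=\max\{|S|: S\subseteq K \text{ is a }\Pi\text{-set}\},\qquad \mathrm{OPT}(b)=\min\{\Phi(K): |N\setminus K|\le b\}.$$

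The *$\Pi$-interdiction problem* is to compute $\mathrm{OPT}(b)$, given $G$ and an integer $b$. All costs and profits equal one. An *$(\alpha,\beta)$-approximation* is a set $K$ with $\Phi(K)\le\alpha\,\mathrm{OPT}(b)$ and $|N\setminus K|\le\beta b$.

### 1.1. Our Contribution

Our first result concerns a strict budget.

**Theorem 1.** *Under Assumption 1, there is $c=c(\Pi)>0$ such that, given $(G,b,t)$, it is $\Sigma_2^p$-hard under deterministic polynomial-time reductions to distinguish $\mathrm{OPT}(b)\le t$ from $\mathrm{OPT}(b)>n^ct$. In particular, the decision version of $\Pi$-interdiction is $\Sigma_2^p$-complete whenever $\Pi$ is in NP.*

Polynomial growth is the right order, because interdiction cuts give ratio $1+\sqrt b$ (Section 3). They also give an $(\alpha,\beta)$-approximation whenever $1/\alpha+1/\beta\le1$. Our second result shows that this curve is exact.

**Theorem 2.** *Under Assumption 1, let $\alpha,\beta\ge1$ be constants with $1/\alpha+1/\beta>1$. Given $(G,b,t)$, it is $\Sigma_2^p$-hard under bounded-error randomized polynomial-time reductions to distinguish $\mathrm{OPT}(b)\le t$ from $\mathrm{OPT}(\beta b)>\alpha t$. For independent sets and for cliques, the reduction is deterministic.*

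For the follower's problem alone, Lewis and Yannakakis (1980) proved NP-hardness for every nontrivial hereditary property. Lund and Yannakakis (1993) and Feige and Kogan (2005) proved inapproximability. At the second level, exact completeness is known for clique interdiction (Rutenburg 1994; see also Furini et al. 2019). It is also known for a long list of problems connected by solution-preserving reductions (Grüne and Wulf 2025, Grüne et al. 2026). Those results do not give approximation gaps of the present kind.

Ko and Lin (1995) proved second-level hardness within some constant for min–max problems, including a clique problem in which the leader chooses among prescribed node sets. Umans (1999) obtained polynomial gaps for logic minimization and succinct covering problems. To our knowledge, Theorems 1 and 2 are new even for cliques, and exact $\Sigma_2^p$-hardness was not known for general $\Pi$.

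The main difficulty is that the leader may delete arbitrary nodes and so take any gadget apart. We overcome it by overlapping many copies of a verification graph along the lines of a triangle-free geometry. If the leader keeps a small fraction of each of several node groups, some copy contains all of those groups intact.

Several ingredients have earlier sources. Dispersers and codes were used for higher-level gaps by Umans (1999) and Mossel and Umans (2002). The verification graph follows Feige et al. (1996). Placing partite graphs on lines is a technique from Ramsey theory (Dudek and Rödl 2011), and our lines are those of Wenger (1991). Random edge deletion as a route to general $\Pi$ appears in Feige and Kogan (2005).

### 1.2. Outline

Section 2 lists consequences, and Section 3 gives the guarantees of interdiction cuts. Section 4 constructs a template graph, from which Section 5 derives both theorems. Section 6 concludes.

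## 2. Applications

### 2.1. Graph and Packing Problems

Assumption 1 covers cliques and independent sets, as well as $k$-plexes, $k$-defective cliques, and $k$-colorable graphs for fixed $k$. It also covers forests and planar, chordal, and perfect graphs.

Independent sets are described by the constraints $y_i+y_j\le1$. Both theorems therefore apply to set-packing interdiction, and to multidimensional knapsack interdiction when the number of follower constraints is part of the input.

### 2.2. Blocker Problems

In the blocker variant, a target $t$ is given and the leader minimizes the number of deletions needed to reach $\Phi(K)\le t$. Theorem 2 with $\alpha=1$ shows that, under Assumption 1, approximating this number within any constant is $\Sigma_2^p$-hard under randomized reductions.

### 2.3. Algorithms Based on MILP Solvers

Let $\Pi$ be in NP. An NP oracle can then evaluate $\Phi(K)$, so an approximation algorithm decides the corresponding gap problem. A polynomial-time algorithm with a MILP oracle and ratio $n^c$ would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. An $(\alpha,\beta)$-approximation with $1/\alpha+1/\beta>1$ would give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Either conclusion collapses the polynomial hierarchy.

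## 3. Interdiction Cuts

Let $x_j=1$ mean that node $j$ is deleted. The relaxation defined by the cuts of Fischetti et al. (2019) is

$$w^*=\min\Big\{w:\ w\ge\sum_{j\in S}(1-x_j)\ \text{ for all }\Pi\text{-sets }S,\quad \sum_{j\in N}x_j\le b,\quad x\in[0,1]^N\Big\}. \tag{1}$$

Clearly $w^*\le\mathrm{OPT}(b)$. Separation is a node-weighted follower problem, so the ellipsoid method solves (1) with polynomially many follower calls. Part (a) below is the known threshold rounding (Chen et al. 2022).

**Theorem 3.** *Let $x$ be optimal for (1).*

*(a) If $1/\alpha+1/\beta\le1$, deleting all nodes with $x_j\ge1/\beta$ gives an $(\alpha,\beta)$-approximation.*

*(b) Deleting the $b$ nodes with largest $x_j$ leaves value at most $w^*+\sqrt{bw^*}\le(1+\sqrt b)\,\mathrm{OPT}(b)$.*

**Proof.** In (a), at most $\beta b$ nodes are deleted. Every survivor has $1-x_j\ge1/\alpha$, so a surviving $\Pi$-set has at most $\alpha w^*$ nodes.

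In (b), the case $b=0$ is immediate. Otherwise, let $\theta$ be the least value of $x_j$ on a deleted node. The survivors have $x_j\le\theta$, and their values sum to at most $b(1-\theta)$. A surviving $\Pi$-set $S$ thus satisfies $(1-\theta)|S|\le w^*$ and $|S|-w^*\le b(1-\theta)$. If $|S|>w^*$, then $(|S|-w^*)^2\le b(1-\theta)|S|\le bw^*$. Finally, $\mathrm{OPT}(b)\ge\max\{1,w^*\}$. □

## 4. A Template Graph

We reduce from the $\Sigma_2^p$-complete problem of deciding a sentence

$$\exists z\in\{0,1\}^m\ \ \forall z':\ \neg\varphi(z,z'), \tag{2}$$

where $\varphi$ is a Boolean formula. We say that $z'$ *refutes* $z$ if $\varphi(z,z')$ holds. By adding unused variables, we assume that $m$ exceeds the length of $\varphi$ and any required constant.

Fix an integer $f\ge2$ and a constant $\varepsilon\in(0,1/2)$. Exponents of polynomials may depend on both. We will construct a graph $T$ with distinguished cliques called *cells*.

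A node set $S$ is *thin* if it does not contain $f$ disjoint sets of $m$ nodes that are pairwise completely joined in $T$. Let $\omega(S)$ be the largest size of a clique of $T$ that lies in $S$ and is covered by fewer than $f$ cells. If there is no nonempty clique of this kind, set $\omega(S)=1$.

**Theorem 4.** *Given (2) and a rational $\kappa\in(0,1)$, one can construct in deterministic polynomial time a graph $T$ on $n=m^{O(1)}$ nodes, integers $W\ge1$ and $B\ge(8m)^{1/\varepsilon}$, and at most $n^2$ cells of $B$ nodes each, with the following properties.*

*(a) If (2) is false, then for every set $K$ of at least $n/m$ nodes there are $W$ disjoint cells, with no edges between them, each containing at least $2B^{1-\varepsilon}$ nodes of $K$.*

*(b) If (2) is true, there is a set $K^*$ of at least $\kappa n$ nodes such that every thin $S\subseteq K^*$ satisfies*
$$|S|\le(\kappa+5/m)\,W\,\omega(S).$$

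We first create a gap in an implicit set system. We then represent that system by a graph with node groups, and finally make the groups effectively indivisible.

### 4.1. An Implicit Set System

Choose a prime $q\in[m^{10},2m^{10}]$ and a set $D\subseteq\mathbb F_q$ of size $\lceil\kappa q\rceil$. Put

$$U=\mathbb F_q^3,\qquad u=q^3,\qquad \kappa'=|D|/q,\qquad h=\lceil u/(2m)\rceil .$$

For $z\in\{0,1\}^m$, let $g_z(t)=\sum_{i=1}^m z_it^{i-1}$ and

$$X_z=\{(e_1,e_2,e_3)\in U:\ e_2\,g_z(e_1)+e_3\in D\}.$$

Then $|X_z|=\kappa'u$. Call $z$ *suspect* for $P\subseteq U$ if $|P\cap X_z|>\kappa'|P|+2u/m^2$.

We use the following result of Guruswami and Sudan (1999). Given $M$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $m$ that pass through more than $\sqrt{mM}$ of them. This takes deterministic time polynomial in $M$, $m$, and $q$. The next lemma applies it in the usual way to a concatenated code.

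**Lemma 1.** *Given $P$, all suspect strings can be listed in polynomial time.*

**Proof.** For $a\in\mathbb F_q$, consider the function $\mathbf 1[e_2a+e_3\in D]-\kappa'$ on $\mathbb F_q^2$ with the uniform probability measure. These functions have norm at most one. They are pairwise orthogonal, because $(e_2a+e_3,\,e_2a'+e_3)$ is uniform when $a\ne a'$.

Let $\Delta(t,a)$ be the inner product of this function with $\mathbf 1[(t,e_2,e_3)\in P]$. Bessel's inequality gives $\sum_a\Delta(t,a)^2\le1$ for each $t$. Mark the points $(t,a)$ with $\Delta(t,a)>m^{-2}$. There are at most $qm^4$ of them.

If $z$ is suspect, the average of $\Delta(t,g_z(t))$ over $t$ exceeds $2m^{-2}$. Hence $g_z$ passes through more than $q/m^2$ marked points. Since $q/m^2>\sqrt{m\cdot qm^4}$, we can list all such polynomials and test each one. □

A *valid message* $\mu$ consists of a set $P(\mu)\subseteq U$ of at most $h$ elements and a refutation of every string that is suspect for $P(\mu)$. By Lemma 1, messages can be padded to a common polynomial length, and validity can be checked in polynomial time.

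If (2) is false, every set of at most $h$ elements equals $P(\mu)$ for some valid $\mu$. If (2) is true, fix a string $z^*$ that has no refutation, and write $X^*=X_{z^*}$. This string is not suspect for any valid message, so

$$|P(\mu)\cap X^*|\le\kappa'h+2u/m^2\le(\kappa+1/q+4/m)\,h\qquad\text{for all valid }\mu. \tag{3}$$

### 4.2. The Verification Graph

We need three standard tools.

- **Codes** (Justesen 1972). There are polynomial-time constructible binary linear codes with relative distance at least an absolute constant $\delta_0>0$.

- **Assignment testers** (Ben-Sasson et al. 2006, Dinur and Reingold 2006). For each $\delta_1>0$ there are $\gamma>0$ and a polynomial-time algorithm that converts a circuit with input variables $Y$ into a 3CNF formula on $Y$ and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates at most a $\gamma$ fraction of the clauses, its restriction to $Y$ is within relative distance $\delta_1$ of an accepted input.

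- **Expander walks** (Ajtai et al. 1987). Fix $\gamma>0$. Given a finite set $\Omega$ and $\zeta\in(0,1/2)$, one can list $R$ sequences, called *walks*, each consisting of $O(\log(1/\zeta))$ elements of $\Omega$. Any collection of more than $\zeta R$ walks visits more than $(1-\gamma)|\Omega|$ elements. The running time is polynomial in $|\Omega|$ and $1/\zeta$.

Let $\mathrm{Enc}(\mu)$ be the encoding of $\mu$, with positions indexed by variables $Y$. Choose a constant $k$ with $f^2(1-\delta_0)^k<1/3$, and set $\delta_1=1/(3f^2k)$.

For each $e\in U$, apply the tester to a circuit that accepts exactly the words $\mathrm{Enc}(\mu)$ with $\mu$ valid and $e\in P(\mu)$. The resulting formulas $\Psi_e$ share $Y$ and have disjoint auxiliary variables. After repeating clauses and decreasing $\gamma$, we may assume that they all have $M$ clauses and that $\gamma\le1/(3f)$. Let $\nu$ be the total number of variables.

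A *check* is an element of $\Omega=\{1,\dots,M\}\times Y^k$. It names a clause index and $k$ positions. Put

$$s=fm,\qquad s_1=us(\nu+1)^f,\qquad \zeta=1/(fs\,s_1^f),$$

and construct $R$ walks on $\Omega$ for this $\zeta$. They have length $O(\log m)$.

The *verification graph* $H$ has a node $(e,\rho,\sigma)$ for each $e\in U$, each walk $\rho$, and each partial assignment $\sigma$ such that:

- $\sigma$ assigns exactly the positions named in $\rho$ and the variables of the clauses of $\Psi_e$ named in $\rho$;
- $\sigma$ satisfies those clauses.

Two nodes are adjacent if they give different values to some variable. We call $e$ the *group* of the node. The node set $V$ of $H$ has polynomial size, and nodes with the same pair $(e,\rho)$ form a clique.

For valid $\mu$, the word $\mathrm{Enc}(\mu)$ extends to an assignment that satisfies every $\Psi_e$ with $e\in P(\mu)$. Therefore

$$H\text{ has an independent set of }R\,|P(\mu)|\text{ nodes with groups in }P(\mu). \tag{4}$$

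We next prove a weighted converse for all node sets without a clique of size $f$.

**Lemma 2.** *For $j\ge1$, a subset of $V$ with no clique of size $j+1$ can be partitioned into at most $(\nu+1)^{j-1}$ independent sets.*

**Proof.** The case $j=1$ is trivial. For $j>1$, call a variable *contested* if it receives both values within the subset. The nodes that assign 1 to a given contested variable contain no clique of size $j$, since a node assigning 0 would extend it. The nodes that assign 1 to no contested variable are independent. Induction gives at most $1+\nu(\nu+1)^{j-2}\le(\nu+1)^{j-1}$ sets. □

**Lemma 3.** *Let $X\subseteq U$ satisfy $|P(\mu)\cap X|\le h'$ for every valid $\mu$. Let $d:V\to\{0,\dots,s\}$ be supported on groups in $X$, and suppose that its support has no clique of size $f$. Then the support contains a clique $Q$, possibly empty, with*
$$d(V)\le R\,\big(h'\,d(Q)+1\big).$$

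**Proof.** By Lemma 2, the support splits into at most $s_1$ independent *classes*, where each class $I$ has a single group $e(I)$ and a single node weight $d_I$.

The *profile* of a pair $(e,\rho)$ is the set of classes that contain a node with this pair. Each class contains at most one such node, and a profile has fewer than $f$ members. There are at most $s_1^f$ nonempty profiles, and each determines its group $e$. Call a nonempty profile *frequent* if it occurs for more than $\zeta R$ walks. The pairs whose profiles are not frequent carry total weight at most $s_1^f\cdot\zeta R\cdot fs=R$.

Let $I$ be a class that belongs to a frequent profile. Its nodes are mutually consistent, so we can fix a total assignment $\sigma_I$ extending all of them. Their walks visit more than a $1-\gamma$ fraction of the checks. Thus $\sigma_I$ violates at most a $\gamma$ fraction of the clauses of $\Psi_{e(I)}$. Fix a valid message $\mu(I)$ such that $e(I)\in P(\mu(I))$ and $\sigma_I$ is $\delta_1$-close to $\mathrm{Enc}(\mu(I))$ on $Y$.

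For each message $\mu$ obtained in this way, define

$$d_\mu=\max_{\Gamma\text{ frequent}}\ \sum_{I\in\Gamma:\ \mu(I)=\mu}d_I,$$

and let $\Gamma_\mu$ attain the maximum. Classes with message $\mu$ occur in at most $h'$ groups, and each group has $R$ walks. Hence

$$d(V)\le R+Rh'\sum_\mu d_\mu. \tag{5}$$

Take any set of at most $f$ of these messages. For a uniformly random check, consider three requirements.

1. For each chosen $\mu$, some walk $\rho_\mu$ with profile $\Gamma_\mu$ visits the check.
2. For each class $I$ in these profiles, $\sigma_I$ agrees with $\mathrm{Enc}(\mu(I))$ on the $k$ positions of the check.
3. The encodings of the chosen messages have pairwise different restrictions to those positions.

The failure probabilities are at most $f\gamma$, $f^2k\delta_1$, and $f^2(1-\delta_0)^k$, respectively. Their sum is less than one, so some check meets all three requirements.

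For each chosen $\mu$, take the node with walk $\rho_\mu$ from every class $I\in\Gamma_\mu$ with $\mu(I)=\mu$. These nodes have total weight $d_\mu$. They are pairwise adjacent because they share a group and a walk. Nodes taken for different messages are adjacent by requirements 2 and 3.

We have obtained a clique with at least one node per chosen message. Consequently, fewer than $f$ messages occur in (5). Choosing all of them gives a clique of weight $\sum_\mu d_\mu$. □

### 4.3. Making the Groups Indivisible

Set $A=4s^5(|V|+1)$. A *slot* is a pair $(v,i)\in V\times\{1,\dots,A\}$, and its group is that of $v$. Slots $(v,i)$ and $(v',i')$ *conflict* if $v$ and $v'$ are adjacent in $H$.

Let $J$ be the least power of two that is at least the number of slots. Choose a field $\mathbb F$ of characteristic two and of polynomial size such that

$$|\mathbb F|-1>24\,m\,u\,J^3,\qquad B:=|\mathbb F|/J\ge(8m)^{1/\varepsilon}.$$

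Fix a surjective $\mathbb F_2$-linear map $\pi$ from $\mathbb F$ to a vector space of $J$ *labels*. Identify the slots with distinct labels.

For $\theta\in\mathbb F\setminus\{0\}$ and $a_1,a_2\in\mathbb F$, consider the line

$$\ell(\tau)=(\tau,\ a_1+\theta\tau,\ a_2+\theta^2\tau),\qquad\tau\in\mathbb F.$$

On this line, the point $\ell(\tau)$ receives the label $\pi(\theta^3\tau)$. Each label occurs on exactly $B$ points of the line.

The node set of $T$ is $U\times\mathbb F^3$. For a line $\ell$ and a slot with group $e$, the corresponding *cell* consists of the $B$ nodes $(e,y)$ such that $y$ lies on $\ell$ and has that slot as its label on $\ell$. The *cluster* of $\ell$ is the union of its cells. It has at most one node over each point of $\ell$. There are at most $J|\mathbb F|^3\le n^2$ cells.

Two nodes of $T$ are nonadjacent exactly when they lie in two different cells of a common cluster and the slots of these cells do not conflict. The next lemma shows that a common cluster is unique. In particular, cells are cliques.

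**Lemma 4.** *Two clusters share at most one node. A node outside a cluster $C$ shares a cluster with at most one node of $C$.*

**Proof.** Distinct nodes of a cluster lie over distinct points, and two lines share at most one point. This proves the first statement. A counterexample to the second would give a triangle formed by three distinct lines. Their directions $(1,\theta,\theta^2)$ would be distinct and linearly dependent, contradicting the nonvanishing of the Vandermonde determinant. □

**Lemma 5.** *Let $Z\subseteq\mathbb F^3$ have density $\eta\ge1/(2m)$. For a uniformly random line, the probability that some label occurs on fewer than $B/(4m)$ points of $Z$ is less than $1/u$.*

**Proof.** Let $\chi(y)=(-1)^{\mathrm{Tr}(y)}$. The characters of the label space, composed with $\pi$, are the maps $y\mapsto\chi(\lambda y)$ for $J$ values of $\lambda\in\mathbb F$, including zero. For each such $\lambda$, put

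$$N_\lambda=\mathbb E_\tau\big[\mathbf 1_Z(\ell(\tau))\,\chi(\lambda\theta^3\tau)\big].$$

Write $\mathbf 1_Z(y)=\sum_{\xi\in\mathbb F^3}\hat Z(\xi)\chi(\xi\cdot y)$, so that $\hat Z(0)=\eta=\sum_\xi\hat Z(\xi)^2$. Averaging over $\tau$ gives

$$N_\lambda=\sum_{\xi_1,\xi_2}\hat Z(\lambda\theta^3+\xi_2\theta^2+\xi_1\theta,\ \xi_1,\ \xi_2)\ \chi(\xi_1a_1+\xi_2a_2).$$

The term with $\lambda=\xi_1=\xi_2=0$ equals $\eta$. In every other term, the polynomial in $\theta$ takes each value at most three times. Apply Parseval's identity in $(a_1,a_2)$ and then average over $\theta$ to obtain

$$\mathbb E\big(N_\lambda-\eta\,\mathbf 1[\lambda=0]\big)^2\le\frac{3\eta}{|\mathbb F|-1}.$$

By Markov's inequality and a union bound, all $J$ deviations are at most $\eta/(2J)$ in absolute value, except with probability at most $12J^3/(\eta(|\mathbb F|-1))<1/u$.

The number of points of $Z$ on the line that have a given label is $B\big(N_0+\sum_{\lambda\ne0}\pm N_\lambda\big)$, with signs determined by the label. When the deviations are this small, that number is at least $B\eta/2\ge B/(4m)$. □

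### 4.4. Proof of Theorem 4

**Part (a).** Since $|K|\ge n/m$, there is a set $P$ of $h$ elements $e$ for which $K$ has density at least $1/(2m)$ in $\{e\}\times\mathbb F^3$. By Lemma 5 and a union bound, there is a cluster in which every cell with group in $P$ contains at least $B/(4m)\ge2B^{1-\varepsilon}$ nodes of $K$.

Because (2) is false, $P=P(\mu)$ for a valid $\mu$. By (4), there are
$$W:=ARh$$
pairwise nonconflicting slots with groups in $P$. Their cells in this cluster are as required.

**Part (b).** Put $K^*=X^*\times\mathbb F^3$, which has $\kappa'n\ge\kappa n$ nodes. Let $S\subseteq K^*$ be thin. Every clique of $T$ in $S$ then has fewer than $s=fm$ nodes.

*Step 1: reduction to few clusters.* Let $S_0$ be a maximal subset of $S$ with no two nodes in a common cluster. It is a clique, so $|S_0|<s$.

For $y\in S_0$, choose one node of $S\setminus\{y\}$ from each cluster through $y$ that contains such a node. By Lemma 4, the chosen nodes are distinct and no two share a cluster. They form a clique, so there are fewer than $s$ of them. By maximality of $S_0$, a family $\mathcal C$ of fewer than $s^2$ clusters covers $S\setminus S_0$.

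For $C\in\mathcal C$, let $S_C$ consist of the nodes of $S$ that lie in $C$ and in no other member of $\mathcal C$. These sets omit at most $s+s^4$ nodes of $S$. For $C'\ne C$, Lemma 4 shows that each node of $S_{C'}$ is nonadjacent to at most one node of $S_C$.

*Step 2: weights.* For $C\in\mathcal C$ and $v\in V$, the *pieces* of $(C,v)$ are the intersections of $S_C$ with the cells of the $A$ slots $(v,i)$ in $C$. Each piece is a clique and has fewer than $s$ nodes.

Let $d_C(v)$ be the $(2s^2)$-th largest size of a piece of $(C,v)$. These pieces contain at most $A\,d_C(v)+2s^3$ nodes in total. By the choice of $A$,

$$|S|\le A\sum_{C\in\mathcal C}d_C(V)+2s^5|V|+s^4+s\le A\Big(1+\sum_{C\in\mathcal C}d_C(V)\Big). \tag{6}$$

*Step 3: joining pieces.* Call a set of pairs $(C,v)$ *linked* if every pair has $d_C(v)>0$, and any two pairs with the same cluster have adjacent nodes in $H$.

Consider a linked set of at most $f$ pairs. We claim that, for each pair $(C,v)$, one can choose $m$ pieces of size at least $d_C(v)$ so that pieces of different pairs are completely joined in $T$.

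Process the pairs one at a time. Pieces already chosen in the same cluster impose no restriction, because their slots conflict with those of the current pair. The pieces already chosen in other clusters contain fewer than $s^2$ nodes. By Step 1, each such node rules out at most one current piece. There are at least $2s^2$ pieces of the required size, so at least $m$ remain. This proves the claim.

Since $S$ is thin, the claim implies that every linked set has fewer than $f$ pairs. Taking one chosen piece for each pair gives a clique covered by fewer than $f$ cells. Thus every linked set satisfies

$$\sum_{(C,v)}d_C(v)\le\omega(S). \tag{7}$$

*Step 4: the final count.* By Step 3, the support of each $d_C$ has no clique of size $f$. Its groups lie in $X^*$. By (3), Lemma 3 applies with $h'=(\kappa+1/q+4/m)h$ and gives a clique $Q_C$.

The pairs $(C,v)$ with $C\in\mathcal C$ and $v\in Q_C$ form a linked set. Combining Lemma 3 with (6) and (7) yields

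$$|S|\le AR\big(h'\omega(S)+s^2+1\big)\le(\kappa+5/m)\,W\,\omega(S).$$

The last inequality uses $\omega(S)\ge1$ and $1/q+(s^2+1)/h\le1/m$, which holds for large $m$. □

## 5. Hardness for Every Hereditary Property

By Assumption 1 and Ramsey's theorem, $\Pi$ holds for all edgeless graphs or for all complete graphs. Complementing both the property and the input graph preserves $\Phi$. We may therefore assume the former.

Let $r\ge1$ be the largest integer such that all $r$-colorable graphs have property $\Pi$. It exists because $\Pi$ fails for some graph. Fix an $(r+1)$-colorable graph $F$ without property $\Pi$, and let $f\ge2$ be its number of nodes. No $\Pi$-set contains an induced copy of $F$.

Our instances have the form $G=T\cap\Lambda$: an edge of the template is retained if it is also an edge of a second graph $\Lambda$ on the same nodes.

### 5.1. Forcing Thinness

Order the nodes. Call $\Lambda$ *$(L,\delta)$-mixed* if the edge density between $Z$ and $Z'$ lies in $[\delta,1-\delta]$ whenever $|Z|,|Z'|\ge L$ and all of $Z$ precedes all of $Z'$. The following is a standard greedy embedding argument.

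**Lemma 6.** *Let $\Lambda$ be $(L,\delta)$-mixed, and put $L'=f\lceil fL\delta^{-f}\rceil$. If $L'\le m$, every $\Pi$-set $S$ of $T\cap\Lambda$ is thin and has $\omega(S)<fL'$.*

**Proof.** It suffices to show that $S$ cannot contain $f$ disjoint sets of size $L'$ that are pairwise completely joined in $T$. Suppose that it does.

Scan the nodes in order until $L'/f$ members of one set have been seen. Keep those members, retire that set, and continue the scan with the counts reset. This gives consecutive blocks $Z_1,\dots,Z_f$ of size $L'/f$, one from each set.

We embed the $i$th node of $F$ in $Z_i$. For each $j>1$, fewer than $L$ nodes of $Z_1$ have the required adjacency or nonadjacency in $\Lambda$ to less than a $\delta$ fraction of $Z_j$. Otherwise $\Lambda$ would not be mixed. Since $|Z_1|\ge fL$, some node of $Z_1$ is suitable for all $j$. Choose it, restrict the later blocks accordingly, and repeat. All blocks retain at least $fL$ nodes.

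The chosen nodes induce $F$ in $\Lambda$ and a clique in $T$. They therefore induce $F$ in $T\cap\Lambda$, a contradiction. □

### 5.2. Proof of Theorem 1

Chattopadhyay and Zuckerman (2019) give a polynomial-time Boolean function of two $l$-bit strings with the following property. For some absolute constant $C$, its output is $l^{-\Omega(1)}$-close to uniform whenever the inputs are independent and each has min-entropy at least $\log^Cl$.

Number the nodes with $l=\lceil\log_2n\rceil$ bits, and join $y<y'$ in $\Lambda$ when this function has value 1 at $(y,y')$. Then $\Lambda$ is $(L,1/4)$-mixed with $L=n^{o(1)}=m^{o(1)}$. In particular, $L'=m^{o(1)}$.

Apply Theorem 4 with $\kappa=1/m$ and $\varepsilon=1/4$. Set $G=T\cap\Lambda$, $b=\lfloor(1-1/m)n\rfloor$, and $t=W/\sqrt m$.

If (2) is true, the leader can keep $K^*$. Lemma 6 and Theorem 4(b) give $\mathrm{OPT}(b)\le(6/m)WfL'\le t$ for large $m$.

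If (2) is false, every feasible $K$ has at least $n/m$ nodes. Choose one node of $K$ from each cell in Theorem 4(a). These nodes are independent, so $\mathrm{OPT}(b)\ge W=\sqrt m\,t$.

Since $n=m^{O(1)}$, we have $\sqrt m>n^c$ for some $c=c(\Pi)>0$. Finally, if $\Pi$ is in NP, the condition $\Phi(K)\le t$ is in coNP, so the decision problem lies in $\Sigma_2^p$. □

### 5.3. A Random Overlay

The preceding proof loses a factor $m^{o(1)}$, whereas Theorem 2 can afford only a factor close to one. We therefore take $\Lambda$ to be a random graph of small constant density. In such a graph, a $\Pi$-set is hardly larger than a union of $r$ maximum independent sets.

The estimate we need is of the type studied by Bollobás and Thomason (2000), and we include a derivation. For $p\in(0,1)$, write
$$I_p(y)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}.$$
A *graphon* is a symmetric measurable function $g:[0,1]^2\to[0,1]$. We use three published results, with $p$ and $\varepsilon$ fixed.

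- **Supersaturation** (Erdős and Simonovits 1983). For every $\varepsilon'>0$ there is $c_0>0$ such that the $(r+1)$-colorable graph $F$ has homomorphism density at least $c_0$ in every graphon of edge density at least $1-1/r+\varepsilon'$.

- **Large deviations** (Chatterjee and Varadhan 2011). If a set $\mathcal G$ of graphons is closed in the cut metric, the graphon of the random graph $G(k,p)$ lies in $\mathcal G$ with probability at most $\exp\big(-\tfrac{k^2}2\inf_{g\in\mathcal G}\int I_p(g)+o(k^2)\big)$.

- **Independent sets** (Bollobás 1988; Janson et al. 2000, chapter 7). For large $k$, the probability that $G(k,p)$ has no independent set of size at least $(1-\varepsilon)\,2\ln k/I_p(0)$ is at most $\exp(-k^{4/3})$.

**Lemma 7.** *For every $\varepsilon\in(0,1/2)$ there is a dyadic rational $p\in(0,1/2)$ such that, for large $k$,*
$$\Pr[G(k,p)\text{ has no induced }F]\le\exp\Big(-(1-\varepsilon)^3\,I_p(0)\,\frac{k^2}{2r}\Big).$$

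**Proof.** Take $c_0$ for $\varepsilon'=\varepsilon/(2r)$, and set $c_1=\min\{\varepsilon',c_0/f^2\}$. Choose $p$ so small that $c_1I_p(1/2)\ge I_p(0)$. Then choose $\tau\in(0,p)$ with $I_p(\tau)\ge(1-\varepsilon)I_p(0)$.

Suppose that $\int I_p(g)<(1-\varepsilon)^2I_p(0)/r$. The function $I_p$ is nonnegative, decreasing on $[0,p]$, and increasing on $[p,1]$. Hence $\{g\le\tau\}$ has measure less than $(1-\varepsilon)/r$, and $\{g\ge1/2\}$ has measure less than $c_1$. The set $\{\tau<g<1/2\}$ therefore has measure at least $1-1/r+\varepsilon'$.

Map the nodes of $F$ independently and uniformly into $[0,1]$. With probability at least $c_0-\binom f2c_1\ge c_0/2$, all edges of $F$ have $g>\tau$ and all pairs have $g<1/2$. The induced density of $F$ in $g$ is thus at least $c_2=c_0\tau^{f^2}/2$.

Let $\mathcal G$ be the closed set of graphons in which this induced density is at most $c_2/2$. We have shown that $\int I_p(g)\ge(1-\varepsilon)^2I_p(0)/r$ on $\mathcal G$. The graphon of a $k$-node graph without an induced $F$ has induced density at most $f^2/k$, so it belongs to $\mathcal G$ for large $k$. The large deviation bound completes the proof. □

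### 5.4. Proof of Theorem 2

Since $1/\alpha+1/\beta>1$, there is a rational $\kappa$ with $1-1/\beta<\kappa<1/\alpha$. Choose $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)^6>\alpha\kappa$. Apply Theorem 4, and set $b=\lfloor(1-\kappa)n\rfloor$.

If (2) is true, the leader can keep $K^*$ within budget $b$. On the other hand, any $\beta b$ deletions leave at least $(1-\beta(1-\kappa))n\ge n/m$ nodes when $m$ is large.

For independent set interdiction, take $G=T$. Every independent set is thin and has $\omega(S)=1$. Theorem 4 gives $\mathrm{OPT}(b)\le(\kappa+5/m)W$ if (2) is true, and $\mathrm{OPT}(\beta b)\ge W$ otherwise. As $\alpha(\kappa+5/m)<1$ for large $m$, this proves the deterministic statement. Complementation handles cliques.

For general $\Pi$, take $p$ from Lemma 7. Let $\Lambda$ be a sample of $G(n,p)$, and set $G=T\cap\Lambda$. Put $a=2\ln B/I_p(0)$, and choose an integer $k$ with
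$$(1-\varepsilon)^{-4}ra\le k\le(1-\varepsilon)^{-4}ra+2.$$
Both $a$ and $k$ are $\Theta(\log m)$. The following three events hold with probability $1-o(1)$.

(i) *The graph $\Lambda$ is $(L,p/2)$-mixed for some $L=O(\log n)$.* By the Chernoff bound, a pair of disjoint $L$-sets fails with probability $e^{-\Omega(L^2)}$. There are at most $n^{2L}$ pairs. Larger sets follow by averaging.

(ii) *Every set of $k$ nodes covered by fewer than $f$ cells contains an induced $F$ in $\Lambda$.* There are at most $n^{2f}(fB)^k$ such sets. By Lemma 7 and the choice of $k$, each fails with probability at most $B^{-(1+\varepsilon)k}$. The total is at most $n^{2f}(fB^{-\varepsilon})^k=o(1)$.

(iii) *Every set of $k_1=\lceil B^{1-\varepsilon}\rceil$ nodes contains an independent set of $\Lambda$ of size $\lceil(1-\varepsilon)^2a\rceil$.* The failure probability is at most $n^{k_1}\exp(-k_1^{4/3})$, which is $o(1)$ because $k_1\ge m$.

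Assume that all three events hold, and set $t=(\kappa+5/m)Wk$.

Suppose that (2) is true, and let $S\subseteq K^*$ be a $\Pi$-set. By (i) and Lemma 6, $S$ is thin. On a clique of $T$, the graphs $G$ and $\Lambda$ coincide, so (ii) gives $\omega(S)\le k$. Theorem 4(b) now yields $\mathrm{OPT}(b)\le t$.

Suppose that (2) is false, and let $K$ survive at most $\beta b$ deletions. Each of the $W$ cells in Theorem 4(a) contains at least $2B^{1-\varepsilon}$ nodes of $K$. Since $a=O(\log B)$, we can apply (iii) $r$ times in each cell. This extracts from $K$ a family of $r$ disjoint independent sets, each of size $\lceil(1-\varepsilon)^2a\rceil$.

There are no edges between these cells. The union of all extracted sets is therefore $r$-colorable, and hence a $\Pi$-set. Thus

$$\frac{\mathrm{OPT}(\beta b)}{t}\ \ge\ \frac{(1-\varepsilon)^2ra}{(\kappa+5/m)\,k}\ \longrightarrow\ \frac{(1-\varepsilon)^6}{\kappa}\ >\ \alpha\qquad(m\to\infty).$$

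For large $m$, the reduction distinguishes the two cases with error probability $o(1)$. □

## 6. Conclusions

Node interdiction remains hard for the second level of the polynomial hierarchy under polynomial approximation factors, for every nontrivial hereditary property. For constant bicriteria guarantees, all such properties have the same threshold. Interdiction cuts attain the curve $1/\alpha+1/\beta=1$, and every better pair is $\Sigma_2^p$-hard under randomized reductions. These are worst-case statements on unrestricted graphs, so they leave room for the practical gains that stronger cuts and branching provide.

Two questions remain. The exponent in Theorem 1 is small and depends on $\Pi$, whereas Theorem 3 gives exponent $1/2$, and we have not determined the optimal value. It is also open whether the reduction in Theorem 2 can be made deterministic for every $\Pi$.
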